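# Approximating subdominant eigenvalues by subspace iteration with coupled random sparsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace iteration with repeated random sparsification breaks down when too few nonzero entries are retained. We show that the required number can depend exponentially on the correlations between rounding decisions, even among schemes that all minimize the mean square compression error. For the Glauber dynamics of $N$ ferromagnetic Ising spins at any temperature above the critical one, pivotal compression loses the second eigenvector even with $e^{cN}$ nonzeros. A scheme that rounds positive and negative entries together computes the spectral gap to relative error $\varepsilon$ with $\mathrm{poly}(N,1/\varepsilon)$ nonzeros and operations. For weakly interacting spins, a second scheme gives polynomial bounds for any fixed number of eigenvalues.

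**Key words.** eigenvalues, subspace iteration, randomized algorithms, sign problem, coupling

**AMS subject classifications.** 65F15, 65C05, 68W20, 60J22

## 1. Introduction

The eigenvalues of a Markov transition matrix that lie just below one determine its slowest relaxation times. In statistical physics the matrix often has dimension $n=2^N$, so that no dense vector can be stored. Fast randomized iteration [20] avoids dense vectors by replacing each iterate with an unbiased random approximation that has at most $m$ nonzero entries. Greene, Webber, Berkelbach, and Weare [14] extended this approach from one eigenvalue to several.

Two findings in [14] prompt our question. The first is that pivotal compression minimizes the mean square error, and that the conditions for optimality involve only the distribution of each separate entry [14, Proposition 5.2]. The second is experimental: the iteration fails abruptly when $m$ falls below a problem-dependent minimum [14, Section 6.2]. *Do all optimal compression schemes have the same minimum?*

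This article shows that they do not. We prove three results.

- **Negative correlation is exponentially costly.** For every monotone reversible Markov chain, pivotal compression in any order suppresses the cancellations on which the second eigenvector depends. On the hypercube, this occurs even when $m$ is within a polylogarithmic factor of $n$. Hence irreducibility does not ensure stability for multiple eigenvalues, a point left open in [14, Section 5].
- **Changing only the joint distribution removes the cost.** We construct a scheme, *monotone compression*, that approximates the second eigenvalue with error $O(K^2\log (2K)/m)$. Here $K$ is a constant of the chain that is polynomial in $N$ throughout the high-temperature phase of the Ising model. No gap between the second and third eigenvalues is needed.
- **Coupling also works for more eigenvalues.** A second scheme handles $k$ eigenvalues of any reversible chain with a rapidly coalescing coupling, without monotonicity.

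Earlier guarantees do not cover these problems. They concern the dominant eigenvalue of a nonnegative matrix [20], linear iterations with $\ell_1$ contractivity [27], or eigenvectors with good sparse approximations [15]. Our eigenvectors have both signs and are spread over exponentially many entries. Comparisons between compression schemes have concentrated on the error of a single compression [3, 26], and negative dependence is ordinarily regarded as a virtue [11].

Insufficient cancellation is the accepted explanation of the minimum population in quantum Monte Carlo [23]. The idea of correlating walkers of opposite sign also comes from that field [19], where it was later found not to remove the instability in general [2]. Our contribution is to realize this idea at no cost in compression error and to prove that it gives an exponential gain.

Section 2 describes the deterministic problem, Section 3 the compression schemes, and Section 4 the randomized iterations. Section 5 contains the analysis, and Section 6 derives the separation for Ising models. Section 7 discusses related ideas and limitations.

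We use the following notation:

- $x(i)$ is an entry of a vector, $x_t$ is an iterate, $e_i$ is a basis vector, and $\mathbf 1$ is the vector of ones.
- $x^*$ is the transpose, $x^\pm$ are the positive and negative parts, and $\operatorname{osc}(x)=\max_i x(i)-\min_i x(i)$.
- $\|x\|_0$ counts nonzero entries, and $\|G\|$ is the spectral norm of a matrix.
- Minima and inequalities involving vectors or matrices are entrywise.

## 2. A deterministic iteration for monotone chains

Let $A\in\mathbb R^{n\times n}$ be an irreducible column-stochastic matrix with at most $q$ nonzeros per column and stationary vector $\pi$. We assume reversibility, meaning that $A$ is self-adjoint for
$$\langle x,y\rangle_\pi=\sum_i x(i)y(i)/\pi(i).$$
We also assume that its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$, with $\lambda_2>0$. The Cauchy–Schwarz inequality gives $\|x\|_1\le\|x\|_\pi$. Set
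$$\pi_{\max}=\max_i\pi(i),\qquad t_*=\min\{t:\ \max_i\|A^te_i-\pi\|_\pi\le1\}.$$

Suppose the indices carry a partial order $\prec$ with least element $\bot$ and greatest element $\top$. Let $\mathcal C$ be the cone of nonnegative combinations of the vectors $e_j-e_i$ with $i\prec j$. The chain is *monotone* if $A\mathcal C\subseteq\mathcal C$. This holds whenever two ordered copies of the chain can be coupled to remain ordered. It implies that $A^*$ maps increasing vectors to increasing vectors, where "increasing" means weakly increasing in $\prec$.

Fix a height vector $h$ with $h(j)-h(i)\ge1$ whenever $i\prec j$, and put $N=\operatorname{osc}(h)$. By the triangle inequality,
$$\mathbf 1^*x=0\quad\text{and}\quad\|x\|_1\le2h^*x\qquad\text{for all }x\in\mathcal C.\tag{2.1}$$
Start the second column of subspace iteration at $x_0=e_\top-e_\bot$, and define
$$K=\sup_{t\ge0}\ \lambda_2^{-t}\,h^*A^tx_0\ \ge N.$$
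Proposition 5.1 and (2.1) show that $2\lambda_2^t\le\|A^tx_0\|_1\le2K\lambda_2^t$. Because $A$ preserves the norm of a nonnegative vector, all of this decay comes from cancellation between positive and negative entries. A sparsified iteration must reproduce that cancellation.

## 3. Stochastic compression

We call a compression scheme *negatively correlated* if $\Phi(x)(i)=w_ix(i)$, with random weights satisfying
$$w_i\ge0,\qquad \mathrm E w_i=1,\qquad \mathrm E[w_iw_j]\le1\quad(i\ne j),\tag{3.1}$$
and if
$$\|\Phi(x)\|_0\le m,\qquad\|\Phi(x)\|_1=\|x\|_1,\qquad\mathrm E\|\Phi(x)-x\|_2^2\le\|x\|_1^2/m.\tag{3.2}$$
Multinomial compression has these properties. So does pivotal compression, since its selection indicators are negatively correlated [24]. The order in which the entries are processed may depend arbitrarily on $x$ and on the past.

For such a scheme, the covariance matrix of the magnitudes $|\Phi(x)(i)|$ has nonpositive off-diagonal entries and zero row sums. The sum of its absolute entries is therefore twice its trace, which gives
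$$\operatorname{Var}[g^*\Phi(x)]\le2\|g\|_\infty^2\|x\|_1^2/m.\tag{3.3}$$

Next, put $\tau=\|x\|_1/m$. A *rounding scheme* is an unbiased scheme that preserves $\|x\|_1$ and moves each entry to one of the adjacent integer multiples of $\tau$. All rounding schemes give each entry the same distribution, with variance at most $\tau|x(i)|$, so they all satisfy (3.2). We call $x$ *flat* if $\|x\|_\infty\le\tau$. On flat vectors, rounding schemes have the marginals of pivotal compression and are exactly optimal by [14, Proposition 5.2].

One rounding scheme, *pivotal rounding*, applies pivotal sampling to the fractional parts of $|x(i)|/\tau$. It is negatively correlated. Algorithm 3.1 is another. It adapts the dependent rounding of Gandhi et al. [10] so that the output stays in $\mathcal C$.

> **Algorithm 3.1 (Monotone compression).**
>
> **Input:** a nonzero vector $x\in\mathcal C$ and an even number $m$.
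>
> 1. Form a network with an arc from a source to each $i$ with $x(i)<0$, an arc from each $j$ with $x(j)>0$ to a sink, and an arc $i\to j$ for each such pair with $i\prec j$.
> 2. Find a nonnegative flow $\varphi$ that passes $|x(i)|/\tau$ through every index $i$.
> 3. While some arcs have noninteger flow:
>    - Choose a simple cycle of such arcs, ignoring their directions.
>    - Let $\alpha,\beta>0$ be the largest amounts that can be sent around it in the two directions without any flow crossing an integer.
>    - With probability $\beta/(\alpha+\beta)$, send $\alpha$ in the first direction. Otherwise send $\beta$ in the second.
>
> **Return:** $\Phi(x)=\tau\sum_{i\prec j}\varphi_{ij}(e_j-e_i)$.

We set $\Phi(0)=0$. Step 2 is a maximum flow problem on the support of $x$, and the whole algorithm uses a number of arithmetic operations and comparisons polynomial in $\|x\|_0$.

## 4. Randomized subspace iteration

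For two eigenvalues, take the test matrix $U=[\mathbf 1\ \ u]$, where $\|u\|_\infty\le1$ and $u^*\pi=0$. Rescaling a column commutes with the schemes above, so we omit normalizations. Algorithm 4.1 of [14] then takes the form
$$p_{t+1}=A\Phi(p_t),\qquad y_t=A\Phi(x_t),\qquad x_{t+1}=y_t-c_tp_{t+1}.\tag{4.1}$$
The first column $p_t$ is a probability vector and always uses a negatively correlated scheme. At orthogonalization steps, the QR factorization of $U^*[p_{t+1}\ \ y_t]$ gives
$$c_t=\frac{\mathbf 1^*y_t+\zeta_t\,u^*y_t}{1+\zeta_t^2},\qquad\zeta_t=u^*p_{t+1}.\tag{4.2}$$
At all other steps, $c_t=0$.

When the second column uses monotone compression, it remains in $\mathcal C$ and has no component along $\pi$. We then take $c_t=0$ throughout. After $T$ iterations, we estimate $\lambda_2$ by
$$\hat\lambda=(\|x_T\|_1/2)^{1/T}\qquad\text{or}\qquad\hat\lambda_h=(h^*x_T/N)^{1/T}.$$
The first is the geometric mean of the column's growth factors. The second is the geometric mean of the instantaneous projected estimates of [14], with $u=(h-(\pi^*h)\mathbf 1)/N$.

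For more eigenvalues we use a different coupling. Write $A=\mathrm EF$, where $F$ is a *random map*: a random matrix with a single one in each column and zeros elsewhere. Let $M$ be a product of $L$ independent copies of $F$. Its rank equals the number of its nonzero rows.

> **Algorithm 4.1 (Subspace iteration with shared maps).**
>
> **Input:** a sparse matrix $X_0\in\mathbb R^{n\times k}$, a test matrix $U\in\mathbb R^{n\times k}$, and integers $L,R,S$.
>
> For $s=0,\dots,S-1$:
>
> 1. Split $X_s$ into $R$ shares, each equal to $X_s/R$.
> 2. Repeat $L$ times: multiply each share by its own independent copy of $F$.
> 3. Let $X_{s+1}$ be the sum of the shares, after any convenient invertible recombination of its columns.
> 4. Report the eigenvalues of $(U^*X_{s+1})^{-1}U^*AX_{s+1}$.

Each pass of step 2 gives an unbiased sparse replacement for a product with $A$. The shares never gain nonzero rows. If $\mathrm E\operatorname{rank}M\le2$, then $X_{s+1}$ has at most $2R$ nonzero rows in expectation, and the next period stores at most $2R^2$ rows in expectation.

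## 5. Theoretical analysis

We first establish the properties of the deterministic iteration and of monotone compression. We then prove the upper bound, the lower bound, and the extension to $k$ eigenvalues.

### 5.1. Analysis of the deterministic iteration

The following facts are elementary. The first is known; see [21].

**Proposition 5.1.** *For a monotone chain:*

1. *There is an increasing vector $f$ with $A^*f=\lambda_2f$ and $f^*x_0=\operatorname{osc}(f)=1$.*
2. *$K\le N\lambda_2^{-t_*}$.*
3. *$\langle A^te_\top,A^te_\bot\rangle_\pi\le1$ for all $t$.*

*Proof.* Adding a large multiple of $h$ makes any vector increasing, so the increasing vectors span $\mathbb R^n$. Hence some increasing $g$ has a nonzero component in the $\lambda_2$-eigenspace of $A^*$. This component is the limit of the increasing vectors $\lambda_2^{-t}((A^*)^tg-(\pi^*g)\mathbf 1)$. It is increasing and nonconstant, and rescaling it gives $f$.

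Since $A^tx_0$ sums to zero, $h^*A^tx_0\le\frac N2\|A^tx_0\|_1\le N$. For $t\ge t_*$ we also have
$$\|A^tx_0\|_1\le\lambda_2^{t-t_*}\|A^{t_*}x_0\|_\pi\le2\lambda_2^{t-t_*}.$$
These two bounds prove part 2.

The inner product in part 3 equals $A^{2t}(\bot,\top)/\pi(\bot)$. The function $j\mapsto A^{2t}(\bot,j)$ is decreasing, so its value at $\top$ is at most its $\pi$-average, which is $\pi(\bot)$. ∎

### 5.2. Analysis of monotone compression

Monotone compression allows positive correlations between magnitudes, yet it satisfies a bound of the same order as (3.3).

**Proposition 5.2.** *For any partial order, Algorithm 3.1 is well defined and is a rounding scheme. Its output lies in $\mathcal C$, and for every $g\in\mathbb R^n$,*
$$\operatorname{Var}[g^*\Phi(x)]\le\operatorname{osc}(g)^2\,\|x\|_1^2/m.\tag{5.1}$$

*Proof.* Among the representations $x=\tau\sum_{i\prec j}\varphi_{ij}(e_j-e_i)$ with $\varphi\ge0$, choose one of least total weight. No index has both incoming and outgoing weight, because replacing $i\to j\to l$ by $i\to l$ would reduce the total. Thus all weight runs from negative entries to positive entries, and the flow in step 2 exists. (This is a form of Strassen's theorem [25].)

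The net flow at each vertex is $0$ or $\pm m/2$, which is an integer. Hence no vertex meets exactly one noninteger arc, and a cycle exists whenever any such arc remains. Each pass makes another arc integral and leaves integral arcs unchanged, so the loop terminates.

The flow is a martingale, and each arc stays between the floor and ceiling of its initial value. Entry $i$ of the associated vector is $\pm\tau$ times the flow on the arc joining $i$ to the source or sink. It follows that $\Phi$ is a rounding scheme with values in $\mathcal C$.

A simple cycle uses at most two arcs at the source and two at the sink. Therefore each increment $\Delta$ of the vector has at most four nonzero entries, and they sum to zero. Subtracting the midrange from $g$ gives $(g^*\Delta)^2\le\operatorname{osc}(g)^2\|\Delta\|_2^2$. Summing over the orthogonal martingale increments yields
$$\operatorname{Var}[g^*\Phi(x)]\le\operatorname{osc}(g)^2\,\mathrm E\|\Phi(x)-x\|_2^2,$$
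and (3.2) completes the proof. ∎

### 5.3. Analysis of the iteration with monotone compression

**Proposition 5.3.** *Let $A$ be monotone, and iterate $x_{t+1}=A\Phi(x_t)$ from $x_0=e_\top-e_\bot$ using monotone compression. For every even $m\ge2$, all iterates satisfy (2.1). If $0<\delta<1$ and $m\ge64K^2T/\delta$, then with probability at least $1-\delta$,*
$$\lambda_2^T\le\|x_T\|_1\le2h^*x_T\le(4K/\delta)\lambda_2^T.\tag{5.2}$$
*On this event,*
$$\max\Big\{\Big|\log\frac{\hat\lambda}{\lambda_2}\Big|,\ \Big|\log\frac{\hat\lambda_h}{\lambda_2}\Big|\Big\}\le\frac{\log(2K/\delta)}T.\tag{5.3}$$

*Proof.* Both $A$ and $\Phi$ preserve $\mathcal C$, which proves the first claim. Put $\xi_s=\Phi(x_s)-x_s$ and $v_t=\lambda_2^{-2t}\,\mathrm E(h^*x_t)^2$. We have the martingale decomposition
$$h^*x_t=h^*A^tx_0+\sum_{s<t}h^*A^{t-s}\xi_s.$$
The vector $(A^*)^{t-s}h$ is increasing, so its oscillation equals $h^*A^{t-s}x_0\le K\lambda_2^{t-s}$. By (5.1) and (2.1),
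$$v_t\le K^2+\frac{4K^2}m\sum_{s<t}v_s.$$
Induction gives $v_t\le K^2(1+4K^2/m)^t$.

With $f$ from Proposition 5.1, the sequence $\lambda_2^{-t}f^*x_t$ is a martingale starting at one. Using (5.1) again,
$$\operatorname{Var}[\lambda_2^{-T}f^*x_T]\le\frac4m\sum_{s<T}v_s\le\Big(1+\frac{4K^2}m\Big)^T-1\le e^{\delta/16}-1\le\frac\delta8.$$
Chebyshev's inequality shows that $f^*x_T\ge\lambda_2^T/2$ except with probability $\delta/2$. Since $x_T$ sums to zero and $\operatorname{osc}(f)=1$, we have $\|x_T\|_1\ge2f^*x_T$. This gives the first inequality in (5.2).

The variable $h^*x_T$ is nonnegative and has mean at most $K\lambda_2^T$. By Markov's inequality, the last inequality in (5.2) fails with probability at most $\delta/2$. Taking logarithms and using $1\le N\le K$ gives (5.3). ∎

For fixed $\delta$, taking $T$ as large as allowed gives the error $O(K^2\log(2K)/m)$ stated in the introduction.

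### 5.4. Analysis of the iteration with negatively correlated compression

We now show that negative correlation keeps positive and negative entries from meeting. Throughout this subsection, $x_0=a_0-b_0$, where $a_0$ and $b_0$ are probability vectors with disjoint supports and
$$\langle A^ta_0,A^tb_0\rangle_\pi\le1\qquad\text{for all }t.\tag{5.4}$$
By Proposition 5.1, this includes the starting vector of Proposition 5.3. Define
$$\rho=T\sqrt{mq\,\pi_{\max}}.$$

**Proposition 5.4.** *Let $x_{t+1}=A\Phi(x_t)+r_t$, where the $r_t$ are arbitrary corrections and each compression is negatively correlated conditionally on the past. For every $\eta\ge0$,*
$$\mathrm P\Big\{\|x_T\|_1<1\ \text{ and }\ \sum_{t<T}\|r_t\|_1\le\eta\Big\}\le2\rho+2\eta.$$

*Proof.* Replace the corrections by zero from the first time their cumulative norm would exceed $\eta$. This does not alter the iterates on the event in question, so we may assume that $\sum_t\|r_t\|_1\le\eta$ always.

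We track the surviving descendants of $a_0$ and $b_0$ through a decomposition
$$x_t=a_t-b_t+z_t,\qquad0\le a_t\le x_t^+,\qquad0\le b_t\le x_t^-,$$
starting from $z_0=0$. Write $\Phi(x_t)=Wx_t$, with $W$ the diagonal matrix of weights, and set
$$\tilde a=AWa_t,\qquad\tilde b=AWb_t,\qquad\tilde z=AWz_t+r_t.$$
Then $x_{t+1}=\tilde a-\tilde b+\tilde z$. Define $a_{t+1}=\min(\tilde a,x_{t+1}^+)$ and $b_{t+1}=\min(\tilde b,x_{t+1}^-)$, which determines $z_{t+1}$. We claim that, entrywise,
$$a_{t+1}+b_{t+1}-|z_{t+1}|\ \ge\ |\tilde a-\tilde b|-|\tilde z|.\tag{5.5}$$
By symmetry, consider an entry at which $x_{t+1}$ has a value $s\ge0$. There the left side is $2\min(\tilde a,s)-s$. If $s\le\tilde a$, this equals $s$, and (5.5) is the triangle inequality. If $s>\tilde a$, it equals $\tilde a+\tilde b-\tilde z$, and (5.5) again holds.

Let $\Psi_t=\|a_t\|_1+\|b_t\|_1-\|z_t\|_1$. The weights are nonnegative with mean one, and $A$ is stochastic. Summing (5.5) and taking expectations therefore gives
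$$\mathrm E\Psi_{t+1}\ge\mathrm E\Psi_t-2\,\mathrm E\|\min(\tilde a,\tilde b)\|_1-\mathrm E\|r_t\|_1.\tag{5.6}$$

It remains to bound the overlap. Since $a_t$ and $b_t$ have disjoint supports, (3.1) implies
$$\mathrm E[a_{t+1}b_{t+1}^*]\le\mathrm E[\tilde a\tilde b^*]\le A\,\mathrm E[a_tb_t^*]\,A^*.$$
By induction, $\mathrm E[\tilde a\tilde b^*]\le(A^{t+1}a_0)(A^{t+1}b_0)^*$. Hence $\mathrm E\langle\tilde a,\tilde b\rangle_\pi\le1$ by (5.4). The vector $\tilde a$ has at most $mq$ nonzeros, so
$$\mathrm E\|\min(\tilde a,\tilde b)\|_1\le\mathrm E\sum_i\sqrt{\tilde a(i)\tilde b(i)}\le\mathrm E\sqrt{mq\,\pi_{\max}\langle\tilde a,\tilde b\rangle_\pi}\le\sqrt{mq\,\pi_{\max}}.$$
Summing (5.6) gives $\mathrm E\|x_T\|_1\ge\mathrm E\Psi_T\ge2-2\rho-\eta$. On the other hand, $\|x_T\|_1\le2+\eta$ always. Markov's inequality applied to $2+\eta-\|x_T\|_1$ finishes the proof. ∎

With $\eta=0$, the norm of the column fails to decay whenever $m\ll1/(T^2q\,\pi_{\max})$. This is not caused by contamination from the first eigenvector. For even $m$, pivotal rounding with the positive entries processed first keeps $\mathbf 1^*x_t=0$ exactly, and the proposition applies to it.

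Orthogonalization does not repair the failure, even when the first column starts at the exact eigenvector.

**Proposition 5.5.** *Run (4.1) with negatively correlated compression, $p_0=\pi$, and any orthogonalization schedule. Put $\omega=(T^4/m)^{1/3}$. With probability at least $1-2\rho-24\omega$,*
$$\|x_T\|_1\ge1\qquad\text{and}\qquad\|U^*x_T\|_\infty\le\|A^Tx_0\|_1+12\omega.$$

*Proof.* We may assume $\omega<1/24$. Let $\epsilon=\omega/T$ and $\xi_t=\Phi(x_t)-x_t$. A martingale decomposition and (3.3) give $\mathrm E\zeta_t^2\le2T/m$ for $t<T$. By Chebyshev's inequality and (3.3), the bounds
$$|\zeta_t|\le\epsilon,\qquad|\mathbf 1^*\xi_t|\le\epsilon\|x_t\|_1,\qquad|u^*A^{T-t}\xi_t|\le\epsilon\|x_t\|_1$$
hold for all $t<T$ except with probability $6T^2/(m\epsilon^2)=6\omega$. We work on this event.

Suppose $\|x_t\|_1\le3$. Whether $c_t$ is zero or is given by (4.2),
$$|c_t|+|\mathbf 1^*x_{t+1}|\le|\mathbf 1^*y_t|+2|\zeta_t|\,|u^*y_t|\le|\mathbf 1^*x_t|+9\epsilon.$$
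Also $\|x_{t+1}\|_1\le2+\sum_{s\le t}|c_s|$. By induction, all iterates have norm at most $3$ and $\sum_{t<T}|c_t|\le9\omega$. Expanding (4.1) now gives
$$|\mathbf 1^*x_T|\le9\omega,\qquad|u^*x_T|\le\|A^Tx_0\|_1+3\omega+9\omega.$$
Finally, apply Proposition 5.4 with $r_t=-c_tp_{t+1}$ and $\eta=9\omega$. ∎

Thus, after $\ell_1$ normalization, the projected matrix $U^*[p_T\ \ x_T]$ becomes nearly singular. This is the symptom reported in [14, Section 6.2]. In contrast, monotone compression with the test vector of Section 4 guarantees $u^*x_t\ge\|x_t\|_1/(2N)$ at every iteration.

### 5.5. Analysis of the iteration with shared maps

This subsection does not assume monotonicity. Let $V$ contain $k$ dominant eigenvectors that are orthonormal for $\langle\cdot,\cdot\rangle_\pi$. Put $V^\dagger=V^*\operatorname{diag}(\pi)^{-1}$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$.

Assume that $U$ has entries in $[-1,1]$. We measure the quality of the inputs by a number $\kappa\ge1$ that bounds both $\|(U^*V)^{-1}\|$ and the $\ell_1$ norms of the columns of $X_0(V^\dagger X_0)^{-1}$.

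**Proposition 5.6.** *Suppose $\lambda_k>\lambda_{k+1}$, $L\ge t_*$, and $\mathrm E\operatorname{rank}M\le2$. For $\varepsilon,\delta\in(0,1)$, set*
$$\mu=\lambda_k^L,\qquad\gamma=(\lambda_{k+1}/\lambda_k)^L,\qquad\eta=\frac{\mu^3(1-\gamma)\varepsilon}{1100\,k\kappa^2}.$$
*Run Algorithm 4.1 with $R\ge6kS/(\delta\eta^2)$. With probability at least $1-\delta$, for every $s$ with $\frac2{1-\gamma}\log\frac1\eta\le s<S$, the matrix in step 4 is similar to a matrix within spectral distance $\varepsilon$ of $\Lambda$.*

*Proof.* The idea is to find a seminorm in which the sampling error is small in every dimension. Define the Hilbert seminorm
$$[x]^2=\mathrm E\big[\operatorname{rank}(M)\,\|Mx\|_2^2\big],$$
and let $B=A^L=\mathrm EM$. The vector $Mx$ has at most $\operatorname{rank}M$ nonzeros and satisfies $\|Mx\|_2\le\|x\|_1$. Also $\|Be_i\|_\pi^2=1+\|Be_i-\pi\|_\pi^2\le2$. Therefore
$$\mathrm E\|Mx\|_1^2\le[x]^2\le2\|x\|_1^2,\qquad\|Bx\|_\pi^2\le2\|x\|_1^2.\tag{5.7}$$
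We extend these seminorms to matrices by summing squares over columns.

The sum of the shares is $BX_s+\Xi$, where $\Xi$ is an average of $R$ independent copies of $(M-B)X_s$. By (5.7) and $\|U^*x\|_2^2\le k\|x\|_1^2$, conditionally on the past,
$$\mathrm E\big([\Xi]^2+\|B\Xi\|_\pi^2+\|U^*\Xi\|_{\rm F}^2+\|U^*A\Xi\|_{\rm F}^2\big)\le6k[X_s]^2/R.$$
The reported eigenvalues do not depend on the choice of basis, so we normalize $V^\dagger X_s=I$ for as long as this is possible. With probability at least $1-\delta$, all four seminorms of $\Xi$ are at most $\eta[X_s]$ in every period. We work on this event.

Put $\beta=\kappa\sqrt{2k}$, $\theta=\varepsilon/(8\kappa\sqrt k)$, $\bar\gamma=(1+\gamma)/2$, and $d_s=\|B(X_s-V)\|_\pi$. We show by induction that the normalization remains possible and that
$$d_s\le\bar\gamma^s\beta+\mu\theta/2\le2\beta,\qquad[X_s]\le12\beta/\mu.\tag{5.8}$$
For $s=0$, this follows from (5.7) and $B(X_0-V)=(I-VV^\dagger)BX_0$.

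Given (5.8), the four seminorms of $\Xi$ are at most
$$\nu:=12\eta\beta/\mu\le\mu^2(1-\gamma)\theta/8.$$
The next normalizing matrix is $G=\Lambda^L+V^\dagger\Xi$. Since $V^\dagger\Xi=\Lambda^{-L}V^\dagger B\Xi$ has norm at most $\nu/\mu$, the matrix $G$ is invertible, with $\|G^{-1}\|\le2/\mu$ and $\gamma\mu\|G^{-1}\|\le\bar\gamma$. The identity
$$X_{s+1}-V=\big(B(X_s-V)+(I-VV^\dagger)\Xi\big)G^{-1}$$
gives
$$d_{s+1}\le\bar\gamma d_s+2\nu/\mu\le\bar\gamma d_s+(1-\bar\gamma)\mu\theta/2.$$
Moreover, $[BX_s]\le\sqrt2\,\|BX_s\|_\pi\le\sqrt2(\sqrt k+d_s)\le4\beta$. Hence $[X_{s+1}]\le2(4\beta+\nu)/\mu\le12\beta/\mu$, which completes the induction.

For $s$ in the stated range, $\bar\gamma^s\le\eta$, and so $d_s\le\mu\theta$. The range of $X_{s+1}$ has the basis
$$Y=(BX_s+\Xi)\Lambda^{-L}=V+\big(B(X_s-V)+\Xi\big)\Lambda^{-L}.$$
Both $U^*(Y-V)$ and $U^*A(Y-V)$ have norm at most $(\sqrt k\,d_s+\nu)/\mu\le\varepsilon/(4\kappa)$. Consequently $\|(U^*Y)^{-1}\|\le2\kappa$ and $\|U^*AY-U^*Y\Lambda\|\le\varepsilon/(2\kappa)$. Multiplying these bounds gives $\|(U^*Y)^{-1}U^*AY-\Lambda\|\le\varepsilon$. ∎

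By the Bauer–Fike theorem and continuity of eigenvalues, the reported values can be matched to $\lambda_1,\dots,\lambda_k$ with error at most $2k\varepsilon$.

## 6. Application to Ising models

Consider $N\ge2$ spins $\sigma\in\{-1,1\}^N$ with distribution
$$\pi(\sigma)\propto\exp\Big(\sum_{l<j}J_{lj}\sigma_l\sigma_j+\sum_lH_l\sigma_l\Big),\qquad|H_l|+\sum_j|J_{lj}|\le b,$$
where $J$ is symmetric with zero diagonal. Let $A$ be the heat-bath Glauber dynamics, which resamples one uniformly chosen spin from its conditional distribution. It is an average of orthogonal projections, so its eigenvalues are nonnegative. We have $q=N+1$ and
$$(1+e^{2b})^{-N}\le\pi(\sigma)\le(1+e^{-2b})^{-N},\qquad\lambda_k\ge1-\lceil\log_2k\rceil/N.\tag{6.1}$$
The last bound follows from the min–max principle applied to functions of $\lceil\log_2k\rceil$ fixed spins. If $J\ge0$, the chain is monotone for the coordinatewise order, and $h$ counts the positive spins.

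We use the logarithmic Sobolev inequality
$$\operatorname{Ent}_\pi(g^2)\le\frac{C_0N}2\sum_{i,j}\pi(j)A(i,j)\big(g(i)-g(j)\big)^2.\tag{6.2}$$
It holds with $C_0$ independent of $N$ in two cases:

- **(F)** $J\ge0$, and the zero-field susceptibility $\max_l\sum_j\mathrm E_{H=0}[\sigma_l\sigma_j]$ is at most a constant $\chi$ [4, Theorem 1.1 and (1.7)]. On subsets of $\mathbb Z^d$, this covers every temperature above the critical one.
- **(W)** $\sum_j|J_{lj}|\le1/4$ for all $l$, with couplings of either sign [12, Proposition 1.1].

By [8, Lemma 3.1 and Theorem 3.7], inequality (6.2) implies $1-\lambda_2\ge2/(C_0N)$ and
$$\|e^{-t(I-A)}e_i-\pi\|_\pi\le1\quad\text{for}\quad t\ge\frac{C_0N}4\log\log\frac1{\pi(i)}+\frac1{1-\lambda_2},$$
provided $\pi(i)\le1/e$. The same bound holds for $A^t$, because $0\le\lambda_j^t\le e^{-t(1-\lambda_j)}$. Combining this with (6.1), we obtain
$$1-\lambda_2\ge c/N,\qquad t_*\le CN\log N,\qquad\lambda_2^{-t_*}\le N^C.\tag{6.3}$$
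Here and below, $c,C>0$ depend only on $b$ and, in case (F), on $\chi$.

### 6.1. The second eigenvalue

**Proposition 6.1.** *Assume (F). Let $N\ge C$, $0<\varepsilon<1$, and $T\ge CN\log N/\varepsilon$. Run (4.1) from $p_0=\pi$ and $x_0=e_\top-e_\bot$. Each of the following holds with probability at least $0.9$.*

1. *With monotone compression and any even $m\ge N^CT$,*
$$|\hat\lambda-\lambda_2|\le\varepsilon(1-\lambda_2).$$
2. *With negatively correlated compression and any $m\le e^{cN}/T^2$,*
$$1-\hat\lambda\le\varepsilon(1-\lambda_2).$$
*If orthogonalization is used in part 2, we also require $m\ge CT^4$.*

*Proof.* Proposition 5.1 and (6.3) bound $K$ by a power of $N$. Part 1 then follows from (5.3) with $\delta=0.1$, since $\hat\lambda\le1$.

For part 2, (6.1) gives $\rho\le1/40$. Proposition 5.4 with $\eta=0$, or Proposition 5.5 if orthogonalization is used, shows that $\|x_T\|_1\ge1$ with probability at least $0.9$. In that event $1-\hat\lambda\le1-2^{-1/T}\le1/T$, and (6.3) applies. ∎

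Part 1 never uses the first column, so it computes the spectral gap to relative error $\varepsilon$ in $\mathrm{poly}(N,1/\varepsilon)$ arithmetic operations. Pivotal rounding gives each entry of a compressed vector the same distribution as monotone compression does, yet it reports at most an $\varepsilon$ fraction of the gap.

For $J=0$ and $H=0$, the matrix is the lazy random walk on the hypercube, which is symmetric, nonnegative, and irreducible. Here $\pi_{\max}=1/n$, so part 2 holds up to $m=n/(1600(N+1)T^2)$.

The separation can also be realized with both schemes exactly optimal at every step. Fix an $m_0$ allowed in part 1, and pad the problem as
$$\tilde A=A\otimes\tfrac1{m_0}\mathbf 1\mathbf 1^*,\qquad\tilde x_0=x_0\otimes\tfrac1{m_0}\mathbf 1,\qquad\mathbf 1\in\mathbb R^{m_0}.$$
Order the new indices by $(i,z)\prec(j,z)$ when $i\prec j$. The matrix $\tilde A$ has the same nonzero eigenvalues as $A$ and at most $qm_0$ nonzeros per column.

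**Proposition 6.2.** *For the padded problem, part 1 of Proposition 6.1 holds with $m=m_0$, and part 2 holds unchanged. Monotone compression with $m=m_0$ attains the minimum mean square error of [14, Proposition 5.2] at every iteration, as pivotal compression does.*

*Proof.* Every iterate has the form $x_t\otimes\mathbf 1/m_0$ and is therefore flat for $m=m_0$. This proves optimality.

Summing the compressed vector over its second index defines an unbiased perturbation of $x_t$ that lies in $\mathcal C$, has the same $\ell_1$ norm, and satisfies (5.1). The proof of part 1 uses no other property of the compression. Finally, padding changes neither $q\pi_{\max}$ nor the inner products in (5.4), so the proof of part 2 also applies. ∎

This answers the question in the introduction. On one sparse matrix, one optimal scheme succeeds with polynomially many nonzeros while another fails with exponentially many.

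### 6.2. Several eigenvalues

**Proposition 6.3.** *Assume (W), fix $k$, let $N$ be sufficiently large, and suppose $\lambda_k>\lambda_{k+1}$. Then the conclusion of Proposition 5.6 holds with $L=O(N\log N)$ and with $R$ polynomial in $N$, $\kappa$, $S$, $1/\varepsilon$, $1/\delta$, and $1/(\lambda_k-\lambda_{k+1})$.*

*Proof.* Let $F$ update the same random site in all configurations, using the same uniform random number. Following the bounding chain method [18], let $D_t$ be the set of sites on which the images of all configurations after $t$ maps do not all agree. Then $\operatorname{rank}M\le2^{|D_L|}$.

An update at site $l$ produces a positive spin with probability $\frac12(1+\tanh(H_l+\sum_jJ_{lj}\sigma_j))$. It therefore leaves a disagreement there with probability at most $\alpha_l=\sum_{j\in D_t}|J_{lj}|$, and $\sum_l\alpha_l\le|D_t|/4$. For $1\le z\le2$, conditionally on the past,
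$$\mathrm E\,z^{|D_{t+1}|-|D_t|}\le1+\frac{z-1}N\Big(\sum_l\alpha_l-\frac{|D_t|}z\Big)\le1-\frac{(z-1)|D_t|}{4N}\le z^{-|D_t|/(4N)}.$$
Iterating gives $\mathrm E\,2^{|D_L|}\le2^{N(1-1/(4N))^L}$, which is at most $2$ when $L\ge4N\log N$.

Take $L=\max\{t_*,\lceil4N\log N\rceil\}$. By (6.1) and (6.3), $1/\mu$ is bounded by a power of $N$. Since $1-\gamma\ge\lambda_k-\lambda_{k+1}$, the requirement on $R$ is polynomial. ∎

## 7. Discussion

The mean square error of a compression does not determine the stability of a sparsified iteration. When an eigenvector depends on cancellation, the iteration must retain positive and negative entries that will later meet. Negative correlation prevents this in the problems studied here, while a suitable joint distribution achieves it with the same marginals.

Several of our ingredients have earlier sources. The decay of disagreement between coupled chains has been used to study relaxation rates numerically [13] and theoretically [6]. Coalescing random maps underlie coupling from the past [22], and sign-dependent couplings have recently been used for variance reduction in particle methods [1]. The variance bound in Proposition 5.3 has the form familiar from Feynman–Kac particle systems [7]. The induction in Proposition 5.6 follows the pattern of the noisy power method [16].

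Some structure in the matrix is necessary. Let $A$ be the simple random walk on a random $d$-regular graph, with $d\ge16$ fixed. With high probability, every set $Q$ of at most $c_dn$ vertices has at least $(d-3)|Q|$ neighbors [17], and all nontrivial eigenvalues have magnitude at most $2/\sqrt d$ [9]. The expansion property implies $\|Ay\|_1\ge(1-6/d)\|y\|_1$ whenever $\|y\|_0\le c_dn$ [5]. By Jensen's inequality, every unbiased scheme with $m\le c_dn$ then gives
$$\mathrm E\|x_T\|_1\ge(1-6/d)^T\|x_0\|_1$$
in the iteration $x_{t+1}=A\Phi(x_t)$. Since $1-6/d>2/\sqrt d$, no joint distribution restores the correct decay rate.

Our results have limits. The accuracy guarantees cover a number of iterations that grows with the budget, and they do not bound the bias as $T\to\infty$ at fixed $m$. The lower bounds concern the growth of the column and the loss of its projected signal. They do not exclude extracting information from the early transient, or from a test vector that is already an eigenvector. Algorithm 4.1 does not have optimal marginals, and we do not know whether optimal marginals allow a polynomial budget for $k>2$. Finally, we have treated only stochastic matrices and have not tested the schemes numerically. It remains open whether the Hamiltonians of quantum chemistry admit useful couplings.
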